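# Approximation Schemes and Their Limits for Dynamic Capacity Allocation Problems with Bounded Arrival Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the assignment of service days to randomly arriving jobs of different priorities. Each job needs one unit of a limited daily capacity and must be booked or rejected on arrival. The dynamic program for this problem is exponentially large in the booking horizon. Suppose that jobs arrive in independent batches with explicitly listed, possibly nonstationary distributions, and that no batch exceeds a fixed multiple of the smallest positive daily capacity. For every fixed $\varepsilon>0$, we compute in polynomial time a policy that obtains a $1-\varepsilon$ fraction of the optimal expected savings over rejecting all jobs. The booking horizon, the number of priority levels and the nondecreasing holding costs are arbitrary. The policy controls a bounded stretch of the calendar dynamically and the rest through static protection levels. For the expected cost itself, we obtain a factor of $1+\varepsilon$ when capacity is constant, one batch arrives per day, costs satisfy a doubling condition and our policy may use a second shift on an $\varepsilon$ fraction of the days. With general costs and no extra capacity, approximating the optimal cost within any polynomial factor is PSPACE-hard, even with at most three jobs per day.

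---

Many service systems have to name a date as soon as a request comes in. An imaging center gives each referred patient an appointment, and a workshop promises a day for each repair. The promise cannot be withdrawn, so a routine request that is placed early may take the room that an urgent request needs later. The promise also has to be remembered. The state of such a system is an entire calendar, and the number of calendars grows exponentially with how far ahead one may book.

This paper takes up the model of Erdelyi and Topaloglu (2009), in which jobs incur holding costs that depend on their priorities and may be rejected at a penalty. We ask whether a provably near optimal policy can be computed without paying for the exponential growth of the state space. The answer depends on how performance is measured. One measure is the expected cost. The other is the expected savings over rejecting every job, which has the same optimal policies. When the arrival batches are independent and bounded relative to the daily capacity, we show that the savings admit a polynomial time approximation scheme. Under the same conditions, the cost cannot in general be approximated within any polynomial factor unless P = PSPACE.

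Our method cuts the calendar into blocks. Bookings inside the current block follow a dynamic program for that block alone. In the later blocks, protection levels fixed at the outset determine how much capacity is open to early bookings. One linear program chooses both ingredients, and it requires the open capacity to cover the early bookings only in expectation. Two obstacles arise. First, a constraint in expectation says little about a day with a single unit of capacity. Here we use the fact that a job never suffers from being moved earlier. It can draw on all open capacity between its arrival and its intended day, and over many blocks a small reserve absorbs the fluctuations. Second, some bookings leave their block without crossing many blocks, so that neither device handles them. We choose the block length so that these bookings matter little to an optimal policy.

The closest earlier work is Erdelyi and Topaloglu (2009). They tune protection levels by stochastic approximation, establish convergence to Kuhn-Tucker points and report optimality gaps of at most 4.08% on their test problems. Their convergence result does not bound the distance to the optimal policy. Patrick, Puterman and Queyranne (2008) and Erdelyi and Topaloglu (2010) use approximate dynamic programming, and the problem remains a test case for such methods; see Li, Cire, Diamant and Sarhangian (2026). Exact results are available for two priority levels when the urgent jobs must be served on arrival. Gerchak, Gupta and Henig (1996) characterize the optimal policy when the other jobs wait on a list, and Truong (2015) does so when they receive appointments.

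A second line of work treats the savings as the weight of an online matching, with jobs arriving one at a time. Building on Alaei, Hajiaghayi and Liaghat (2012), Wang, Truong and Bank (2018) obtain a fraction $1-\sqrt{2/(\pi c)}+O(1/c)$ of the perfect hindsight value under Poisson arrivals, where $c$ is the smallest capacity. Braverman, Derakhshan, Pollner, Saberi and Wajc (2025) obtain a fraction 0.678 of the value of the optimal policy. For a given capacity, these guarantees stay away from one. This is unavoidable for general weights, since Papadimitriou, Pollner, Saberi and Wajc (2021) show that some constant factor is PSPACE-hard to attain. Our result shows that the barrier disappears when every job prefers earlier days.

Several of our tools have been used elsewhere. Anari, Niazadeh, Saberi and Shameli (2019) obtain approximation schemes for accept-or-reject problems with laminar constraints of constant depth. They enforce small constraints exactly and large ones in expectation; see also DeHaan and Pashkovich (2024). Our linear program follows this idea and the relaxations of Adelman and Mersereau (2008). In our problem, no capacity needs to be large, and the same capacity is sought by jobs with short and long delays. Shifting the block boundaries comes from Hochbaum and Maass (1985), and discarding an intermediate scale appears, for example, in Sevastianov and Woeginger (1998). Routing jobs at random according to a linear program is common in the matching papers above. Our analysis of the open capacity adapts the usual argument for hashing with linear probing; see Knuth (1998). Our hardness proof uses rare arrivals to inspect earlier decisions, as Papadimitriou et al. (2021) do.

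Our contributions are the following, all for independent batches with explicitly listed distributions. 1) We give a polynomial time approximation scheme for the savings when no batch exceeds a fixed multiple of the smallest positive daily capacity. To our knowledge, it is the first such scheme for an unrestricted booking horizon. 2) For constant capacity, one such batch per day and costs that satisfy a doubling condition, we come within $1+\varepsilon$ of the optimal cost by using a second shift on an $\varepsilon$ fraction of the days. 3) We show that the minimum expected number of missed waiting time targets is PSPACE-hard to approximate within a nearly exponential factor, and that the savings have no fully polynomial scheme unless P = NP. The running times of our schemes grow very quickly with $1/\varepsilon$, and we do not propose them as practical algorithms.

Section 1 states the problem and the two performance measures. Section 2 introduces the blocks and the linear program, and Section 3 turns a solution into a policy. Sections 4 and 5 give the two approximation schemes. Section 6 proves the hardness results and Section 7 lists what remains open. The appendices contain the supporting lemmas.

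## 1 CAPACITY ALLOCATION PROBLEM AND PERFORMANCE MEASURES

The calendar consists of days $1,\dots,H$, and day $t$ has integer capacity $c_t\ge0$. Jobs arrive in batches $1,\dots,K$. Batch $k$ arrives at the start of day $t_k$, where $t_1\le\dots\le t_K$. Every job needs one unit of capacity and has one of $N$ priority levels. After seeing a batch, and before seeing the next one, we irrevocably book or reject each of its jobs.

A job that arrives on day $t$ and is booked on day $t+s-1$ has *lead* $s$. The allowed leads are $1,\dots,S$. A priority $i$ job costs $h_{is}$ if it is booked with lead $s$ and $b_i$ if it is rejected, where
$$0\le h_{i1}\le\dots\le h_{iS}\le b_i .$$
No relation between different priority levels is needed.

The batches are independent of each other, while the dependence within a batch is arbitrary. Besides the capacities and costs, the input contains a list $\Omega_k$ of scenarios for each batch $k$. Scenario $\omega$ has rational probability $p_\omega>0$ and lists its jobs $J_\omega$ one by one. We let $\beta\ge1$ be the largest number of jobs in a scenario, and $\Lambda$ be the smallest positive integer such that
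$$\beta\le\Lambda c_t\quad\text{for all days with } c_t>0 .$$
A batch has at most $\min\{(\beta+1)^N,(N+1)^\beta\}$ distinct scenarios, so the lists have polynomial length whenever $N$ or $\beta$ is fixed.

The model of Erdelyi and Topaloglu (2009) with independent days is the case in which one batch arrives on each of the days $1,\dots,T$ and $H=T+S-1$. Their base problem has a daily capacity of 70 and at most 105 jobs per day, so $\Lambda=2$ if the calendar starts empty. By allowing many batches per day, we also cover jobs that arrive one at a time, with no bound on the daily total.

We regard jobs in different scenarios as distinct. Job $j$ has arrival day $t_j$, arrival probability $p_j$ and penalty $b_j$. If it has priority $i$, we put $g_j(s)=h_{is}$ for $s\le S$ and $g_j(s)=b_j$ for $s>S$. A booking with lead above $S$ is thus another name for a rejection.

We write $C^*$ for the smallest expected cost of a nonanticipative policy. Booking job $j$ with lead $s$ *saves* $b_j-g_j(s)$, which is nonnegative and nonincreasing in $s$. The largest expected savings are
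$$V^*=\sum_j p_jb_j-C^* .$$
Up to sign, the savings are the normalized objective in equation (7) of Erdelyi and Topaloglu (2009). Policies may randomize, and we count a draw from a listed rational distribution as an elementary operation.

## 2 DECOMPOSING THE CALENDAR INTO BLOCKS

The perfect hindsight bound is too loose for our purpose. Take one unit of capacity, a sure job that saves 1 and a later job that arrives with probability $\eta$ and saves $1/\eta$. Then $V^*=1$, whereas hindsight yields $2-\eta$. In this section, we construct a tighter relaxation.

We fix an integer $D\ge10^4$ and put $\delta=1/D$. We call each unit of capacity a *slot* and list the slots in chronological order. The list continues indefinitely with fictitious slots, and booking a job in one of these means rejecting it.

A *layout of width* $\kappa$ divides the list into consecutive finite *blocks* and declares each slot *regular* or *spare*. Each block has at most $\kappa$ regular slots, and each block other than the first has $\delta\kappa$ spare slots. The real regular slots that share a block and a day form a *bin*, and $\bar c_m$ is the number of slots in bin $m$. In Section 5, a block also owns some *private* bins. These stand outside the list of slots and only the jobs of that block may use them.

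We let $a_j$ be the first slot on day $t_j$ or later. A batch and its jobs belong to the block containing this slot. Hence, the batches of a block arrive after those of all earlier blocks. A pair $(j,m)$ is *internal* if $m$ is a bin of the block of $j$ on day $t_j$ or later. It is *external* if $m$ is a nonprivate bin of a later block. The layout also specifies a set $\mathcal E$ of *permitted* external pairs.

We first describe the decisions within one block, whose batches we number $1,2,\dots$ for the moment. A *state* is an integer vector $x$ with $0\le x_m\le\bar c_m$ for each bin $m$ of the block. It gives the capacity still available to the jobs of the block. We use the following nonnegative variables.

- $\phi_k(x)$ is the probability of state $x$ after the $k$th batch, and $\phi_0$ is the initial distribution.
- $\psi_\omega(x,x')$, for $x'\le x$, is the probability that the state is $x$ before the batch and $x'$ after it, given scenario $\omega$.
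- $v_{jm}(x,x')$, for an internal pair with $j\in J_\omega$, is the probability that this transition occurs and $j$ is booked in $m$, given $\omega$.

For all batches $k$ of the block, scenarios $\omega\in\Omega_k$, jobs $j\in J_\omega$, bins and states, we require
$$\sum_x\phi_0(x)=1,\qquad \sum_{x'}\psi_\omega(x,x')=\phi_{k-1}(x), \tag{1}$$
$$\phi_k(x')=\sum_{\omega\in\Omega_k}p_\omega\sum_x\psi_\omega(x,x'), \tag{2}$$
$$\sum_m v_{jm}(x,x')\le\psi_\omega(x,x'),\qquad \sum_{j\in J_\omega}v_{jm}(x,x')\le(x_m-x'_m)\,\psi_\omega(x,x'), \tag{3}$$
$$q_{jm}=\sum_{x,x'}v_{jm}(x,x'),\qquad y_m=\sum_x(\bar c_m-x_m)\,\phi_0(x). \tag{4}$$
Thus, $q_{jm}$ is the probability of booking $j$ in $m$ given that $j$ arrives, and $y_m$ is the expected capacity that bin $m$ gives up to earlier blocks.

To link the blocks, we add a variable $q_{jm}\ge0$ for every $(j,m)\in\mathcal E$. Letting $r_{jm}$ be the savings from booking $j$ in $m$, we solve
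$$\max\ \sum_{j}\sum_m p_j\,r_{jm}\,q_{jm} \tag{5}$$
$$\text{subject to}\quad\sum_m q_{jm}\le1\quad\text{for all jobs } j, \tag{6}$$
$$\sum_{j:(j,m)\in\mathcal E}p_j\,q_{jm}\le y_m\quad\text{for all bins } m, \tag{7}$$
together with (1)-(4) for every block that has a bin or a batch. The sums in (5) and (6) run over internal and permitted pairs. The size of this linear program is polynomial in the input size and the largest number of states in a block.

## 3 A POLICY WITH STATIC PROTECTION LEVELS

Given a feasible solution to (1)-(7), we put
$$\rho_j=1-\sum_{m:(j,m)\text{ internal}}q_{jm}.$$
By (6), the external variables of job $j$ add up to at most $\rho_j$. The following algorithm is our policy.

**Algorithm 1**

**Step 1** Before any arrival, draw a state $x$ from $\phi_0$ for each block, independently. *Protect* $x_m$ slots of each bin $m$ for the jobs of that block. If the bin is not private, *release* its other slots. The *pool* consists of the released slots and all spare slots.

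**Step 2** Suppose that the $k$th batch of a block arrives with scenario $\omega$ and the block is in state $x$. Draw its next state $x'$ with probability $\psi_\omega(x,x')/\phi_{k-1}(x)$. Book jobs in protected slots through a random assignment that uses at most $x_m-x'_m$ slots of each bin $m$ and puts $j$ in $m$ with probability $v_{jm}(x,x')/\psi_\omega(x,x')$.

**Step 3** Independently of everything else, give each job $j$ of the batch the *label* $m$ with probability $q_{jm}/\rho_j$ for $(j,m)\in\mathcal E$. With the remaining probability, or if $\rho_j=0$, give it no label.

**Step 4** Go through the jobs that Step 2 did not book. Reject those without a label and *send the others to the pool*. A job $j$ with label $m$ takes the latest free pool slot between $a_j$ and the last slot of $m$, inclusive. If there is none, it takes the earliest free pool slot after $m$. Return to Step 2 for the next batch.

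The numbers drawn in Step 1 are protection levels. They are never revised, and they do not depend on the priority of the job that they keep out. The decisions in Step 2 depend only on the current batch and the state of its block.

Lemmas 5, 6 and 8 in Appendices A and B establish three properties.

**(P.1)** Take any policy that books only through internal and external pairs. Its booking probabilities, restricted to the internal and permitted pairs, extend to a feasible solution of (1)-(7).

**(P.2)** Algorithm 1 is a feasible policy. Given that $j$ arrives, it is booked in Step 2 in bin $m$ with probability $q_{jm}$ if $(j,m)$ is internal. It is sent to the pool with label $m$ with probability $q_{jm}$ if $(j,m)\in\mathcal E$.

**(P.3)** Assume one of the following conditions.

- (a) We have $\beta\le\kappa$, there are no private bins, and $\rho_j\ge\delta$ for every job that can receive a label.
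- (b) The batches of each block never contain more than $\kappa/\delta$ jobs in total.

Let $n\ge D^4$. Given that $j$ is sent to the pool with label $m$, the probability that it finds no free pool slot in the $n$ blocks following its own is at most $\exp(-\delta^3n/100)$.

The bound in (P.3) holds separately for each job and label. For this reason, rare and valuable jobs need no special treatment.

## 4 AN APPROXIMATION SCHEME FOR THE SAVINGS

The next theorem is our main result.

**Theorem 1** *For the problem in Section 1 and $\varepsilon\in(0,1)$, let $D=\max\{10^4,\lceil5/\varepsilon\rceil\}$, $f=D^{6D}$ and*
$$\Xi=\min\{2^{\beta f},\,(\beta f+1)^{\Lambda f+2}\}.$$
*In time polynomial in the input size and $\Xi$, we can compute and run a policy with expected savings at least $(1-\varepsilon)V^*$, and compute a number in $[(1-\varepsilon)V^*,V^*]$. In particular, the time is polynomial for fixed $\varepsilon$ and $\Lambda$. For fixed $\beta$, the degree of the polynomial does not depend on $\varepsilon$.*

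**Proof** We lower every capacity that exceeds the number of listed jobs to that number. This changes neither $V^*$ nor the inequality defining $\Lambda$, and it leaves polynomially many real slots.

For each $l\in\{0,\dots,D-1\}$, put $\kappa=\beta D^{6l+1}$. For each $\theta\in\{0,\dots,\kappa-1\}$, form the following layout. A new block begins at every slot whose index is congruent to $\theta$ modulo $\kappa$. The $\delta\kappa$ slots preceding each such beginning are spare, as far as they exist. An external pair is permitted if its bin lies more than $D^4$ blocks after the block of its job. We solve (1)-(7) for all these layouts and keep one with the largest optimal value $z$.

There are at most $D\beta f$ layouts. A block has at most $\kappa\le\beta f$ slots and meets at most $\Lambda f+2$ days of positive capacity. Therefore, it has at most $\Xi$ states, which gives the running time.

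We claim that $z\ge(1-3\delta)V^*$. Let an optimal policy use the first free slot of whichever day it selects, and draw $l$ and then $\theta$ uniformly. Consider a booking of job $j$ in slot $\sigma$, and put $\ell=\sigma-a_j$. If $\ell\ge D^5\kappa$, then $\sigma$ lies more than $D^4$ blocks after $a_j$. Consequently, the booking corresponds to an internal or permitted pair unless one of three events occurs.

1. The slot $\sigma$ is spare. This has probability $\delta$.
2. We have $\delta\kappa<\ell<D^5\kappa$. The intervals $(\beta D^{6l},\beta D^{6l+6})$ are disjoint, so this has probability at most $\delta$.
3. We have $\ell\le\delta\kappa$, and $a_j$ and $\sigma$ lie in different blocks. Given such a $\kappa$, this has probability $\ell/\kappa\le\delta$.

Apply (P.1) to the policy that imitates the optimal one but turns its bookings in spare slots into rejections. The resulting solutions have average value at least $(1-3\delta)V^*$ over the layouts, which proves the claim.

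In the solution that we keep, set the external variables of every job with $\rho_j<\delta$ to zero. This preserves feasibility. To bound the loss, let $\bar r$ be the largest savings among the external pairs of such a job. Its external pairs contribute at most $p_j\rho_j\bar r$ to (5). Its internal bins come no later than its external bins, so its internal pairs contribute at least $p_j(1-\rho_j)\bar r$. Hence, the job keeps at least a $1-\delta$ fraction of its contribution, and the new solution has value at least $(1-\delta)z$.

We run Algorithm 1 with the new solution, for which condition (a) of (P.3) holds. A job sent to the pool finds a free slot in the $D^4$ blocks following its own with conditional probability at least $1-e^{-D/100}\ge1-\delta$. These blocks precede its label $m$, so in that case it saves at least $r_{jm}$. Otherwise, its savings are nonnegative. By (P.2), the expected savings of the policy are at least
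$$(1-\delta)^2z\ge(1-5\delta)V^*\ge(1-\varepsilon)V^*.$$
Since no policy saves more than $V^*$, the number $(1-\delta)^2z$ has the required property. $\square$

The theorem also has a structural meaning. Dynamic control is needed over at most $\Lambda f+2$ working days at a time, whatever the horizons, the priority levels and the costs. Some outcome of Step 1 performs at least as well as the average, so deterministic protection levels with the same guarantee exist.

Taking unit capacities and single jobs that all arrive on day 1 gives online Bayesian matching in which all buyers rank the items in the same order. Theorem 1 applies with $\beta=1$. Without a common order, Theorem 1.1 of Papadimitriou et al. (2021) states that approximating the optimal value within some constant factor below one is PSPACE-hard. The monotonicity of the holding costs therefore cannot be dropped unless P = PSPACE.

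When penalties are comparable to holding costs, the guarantee carries over to the cost.

**Corollary 2** *Fix $\varepsilon\in(0,1)$, $\Lambda$ and $\Gamma\ge1$. If $b_i\le\Gamma h_{i1}$ for all $i$, then a policy with expected cost at most $(1+\varepsilon)C^*$ can be computed in polynomial time.*

**Proof** Every arriving job $j$ costs at least $b_j/\Gamma$, so $V^*\le\sum_jp_jb_j\le\Gamma C^*$. Theorem 1 with accuracy $\varepsilon/\Gamma$ gives a cost of at most $C^*+\varepsilon V^*/\Gamma$. $\square$

The base problem of Erdelyi and Topaloglu (2009) satisfies this cost condition with $\Gamma=16$.

## 5 AN APPROXIMATION SCHEME FOR THE COST WITH EXTRA SHIFTS

Corollary 2 does not apply when service on the day of arrival is free and rejection is not. In this section, we assume instead the doubling condition
$$g_j(2s)\le\Gamma g_j(s)\quad\text{for all jobs } j \text{ and all } s\ge2. \tag{8}$$
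For example, (8) holds for linear or quadratic costs $w_i(s-1)$ or $w_i(s-1)^2$ with arbitrary weights $w_i\ge0$, provided that $b_i$ is at most a fixed multiple of $h_{iS}$. We also let our policy add a *second shift* of $c$ slots on a few days. The benchmark $C^*$ remains the optimal cost without second shifts.

**Theorem 3** *Fix $\varepsilon\in(0,1)$, $\Lambda$ and $\Gamma\ge1$. Assume that each of the days $1,\dots,T+S-1$ has capacity $c$, that one batch of at most $\Lambda c$ jobs arrives on each of the days $1,\dots,T$, and that (8) holds. In polynomial time, we can choose days with a second shift and compute a policy with expected cost at most $(1+\varepsilon)C^*$. For every $t$, at most $\varepsilon t$ of the first $t$ days have a second shift.*

**Proof** If $c\ge\beta$, then serving every job on arrival is optimal, so we assume that $c<\beta$. Choose $D\ge\max\{10^4,\Lambda,3/\varepsilon\}$ large enough that
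$$\sum_{k\ge0}\Gamma^{k+1}\exp(-2^kD/100)\le\delta. \tag{9}$$
Put $G=\Gamma^{\lceil6\log_2D\rceil}$.

For each $l\in\{0,\dots,\lceil GD\rceil-1\}$, form a layout whose blocks consist of $B=D^{6l+1}$ days, so that $\kappa=Bc$. The original slots are regular. A second shift on the last $\delta B$ days of a block supplies its spare slots. A second shift on the first $\delta B$ days of the next block supplies its private bins, one per day. We continue this pattern over fictitious days, on which every lead exceeds $S$. All external pairs are permitted.

The second shifts fall on the days in $(kB-\delta B,kB+\delta B]$ for $k\ge1$. At most $2\delta t\le\varepsilon t$ of the first $t$ days are of this form. A block has at most $(c+1)^{2B}$ states, which is polynomial in the input size because $B$ is bounded in terms of $\varepsilon$, $\Lambda$ and $\Gamma$.

In the linear program, we charge an internal pair its true cost. We charge an external pair with lead $s$ the cost $g_j(\hat s)$, where $\hat s=\max\{s,D^5B\}$. That is, we use $r_{jm}=b_j-g_j(\hat s)$ for such a pair. We call $\sum_jp_jb_j$ minus (5) the *charged cost*, and we keep the layout and solution for which it is smallest.

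To bound the charged cost, consider an optimal policy. A booking with lead at most $\delta B$ that leaves the block of its job falls on one of the first $\delta B$ days of the next block. We move it to the private bin of that day, where it is internal and has the same cost. After this change, only the bookings with leads in $(D^{6l},D^{6l+6})$ can be overcharged. Their leads are at least 2, so by (8) they are overcharged by a factor of at most $G$. These intervals are disjoint. Hence, for some $l$, such bookings account for at most $C^*/(GD)$ of the expected cost. By (P.1), the smallest charged cost is at most $(1+\delta)C^*$.

We now run Algorithm 1. At most $\Lambda\kappa\le\kappa/\delta$ jobs arrive in a block, so condition (b) of (P.3) holds. Consider a job sent to the pool whose label has lead $s$. If one of the $n$ blocks following its own has a free pool slot, then Step 4 gives it a lead of at most $\max\{s,(n+1)B\}$. Taking $n=2^kD^4$ in (P.3), its lead exceeds $2^k\hat s$ with conditional probability at most $\exp(-2^kD/100)$.

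By (8), a lead in $(2^k\hat s,2^{k+1}\hat s]$ costs at most $\Gamma^{k+1}g_j(\hat s)$. By (9), the conditional expected cost of the job is therefore at most $(1+\delta)g_j(\hat s)$. Bookings in Step 2 and rejections of unlabeled jobs cost exactly what they are charged. Using (P.2), the expected cost of the policy is at most $(1+\delta)^2C^*\le(1+\varepsilon)C^*$. $\square$

## 6 HARDNESS OF APPROXIMATION

In this section, we show that Theorem 1 has no counterpart for the cost in general, and that its running time cannot be made polynomial in $1/\varepsilon$. We use the costs $h_{is}=\mathbf 1(s>i)$ and $b_i=1$, with $N=S=H$. Each job then has a deadline, and the cost is the number of jobs that are *missed*, meaning rejected or booked late.

**Theorem 4** *Consider instances with these costs, capacities in $\{0,1\}$ and one batch of at most three jobs per day.*

*(a) For every fixed $\gamma\in(0,1)$, it is PSPACE-hard to approximate $C^*$ within a factor of $2^{\mathrm{size}^{1-\gamma}}$, where size is the number of input bits.*

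*(b) Unless P = NP, no algorithm approximates $V^*$ within a factor of $1-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

**Proof** Deciding whether a quantified Boolean formula with three literals per clause is true is PSPACE-complete (Stockmeyer and Meyer 1973). It is NP-complete when all quantifiers are existential.

We first limit the occurrences of the variables, as in Tovey (1984). Replace the $k$ occurrences of each variable $x$ by new innermost existential variables $x^1,\dots,x^k$, and add the two-literal clauses expressing $x\Rightarrow x^1\Rightarrow\dots\Rightarrow x^k\Rightarrow x$. The resulting formula $\Phi$ has the same truth value. Each universal variable occurs once with each sign. Each existential variable has two or three occurrences, which we order so that their signs alternate. Any two of its occurrences with opposite signs are then adjacent.

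*The calendar.* It has four consecutive parts.

1. There is one day of capacity zero for each variable, in the order of the quantifiers.
2. There is one *zone* for each occurrence of an existential variable. The zones of a variable are consecutive and follow the order above. A zone consists of days that we call 0, 1, 2 and 3, with capacities 0, 1, 1 and 1.
3. There are two *reserve days* of capacity one for each zone.
4. Each clause has as many consecutive *clause days* of capacity one as it has literals.

A *loose* job for an occurrence is due on the last day of the clause containing that occurrence. A *tight* job is due one day earlier.

*The ordinary jobs.* On the day of an existential variable, one *setting job* arrives for each of its zones, due on day 3 of that zone. On the day of a universal variable, a fair coin gives its value. One job then arrives for each of its two occurrences, loose if the literal is true and tight if it is false. In each zone, a loose job for its occurrence arrives on day 2 and a tight job arrives on day 3.

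*The rare jobs.* A rare job of *rank* $r$ arrives with probability $\eta^r$, independently of everything else. The rare jobs are as follows.

| Rank | One job for each | Arrives on | Due on |
|---|---|---|---|
| 1 | pair of adjacent zones of a variable | day 0 of the earlier zone | day 1 of the later zone |
| 2 | zone | day 1 | day 2 |
| 2 | zone | day 2 | day 3 |
| 3 | zone | day 1 | day 1 |
| 3 | reserve day | that day | that day |

The days are independent. Each has at most four scenarios and at most three jobs.

Call a sample path *light* if the ranks of its rare jobs add up to at most 3. Lemmas 9 and 10 in Appendix C show that $\Phi$ is true if and only if some deterministic policy misses no job on any light path.

Let $\nu$ be the largest possible number of jobs on a sample path and $n_\forall$ be the number of universal variables. Take $\eta\le1/(2\nu)$. A path that is not light contains a set of at most four rare jobs with total rank at least 4, and there are at most $\nu^4$ such sets. Therefore,
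$$C^*\le\nu^5\eta^4\quad\text{if }\Phi\text{ is true.} \tag{10}$$
Every light path has probability at least $2^{-n_\forall}\eta^3(1-\eta)^\nu$, and some optimal policy is deterministic. Therefore,
$$C^*\ge2^{-n_\forall-1}\eta^3\quad\text{if }\Phi\text{ is false.} \tag{11}$$

For part (a), take $\eta=2^{-w}$. The input size is at most $w$ times a polynomial in $\nu$, and the ratio of the bounds in (11) and (10) is $2^{w-O(\nu)}$. If $w$ is a sufficiently high fixed power of $\nu$, then this ratio exceeds $2^{\mathrm{size}^{1-\gamma}}$.

For part (b), take $n_\forall=0$ and $\eta=1/(4\nu^5)$. The two bounds differ by $\eta^3/4$. Since $V^*=\sum_jp_j-C^*\le\nu$, an approximation of $V^*$ with $\varepsilon=\eta^3/(8\nu)$ decides whether $\Phi$ is true. Here $1/\varepsilon$ is polynomial in $\nu$. $\square$

## 7 CONCLUSIONS

For independent, explicitly listed batches that are bounded relative to the daily capacity, a long booking horizon is no obstacle to computing a policy with near optimal savings. It suffices to control a bounded part of the calendar dynamically and to use static protection levels beyond it. The cost behaves differently. It can be approximated under the conditions of Corollary 2, or with the extra shifts of Theorem 3, but it is hard to approximate in general.

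Several questions remain. Our schemes do not cover batches that are arbitrarily large relative to the daily capacity, or dependence between batches. We do not know whether the second shifts in Theorem 3 are necessary, since the costs in Theorem 4 violate (8). The hard instances are nonstationary, and part (a) uses exponentially small probabilities. Finally, our blocks are exponentially long in $1/\varepsilon$. It would be valuable to know whether polynomially long blocks suffice and how Algorithm 1 performs with blocks of a few days.

## A TECHNICAL APPENDIX: PROPERTIES OF THE LINEAR PROGRAM

**Lemma 5** *Property (P.1) holds.*

**Proof** Fix the policy and a block. Let $X_0$ be the vector of remaining capacities in the bins of this block after all batches of earlier blocks. Let $X_k$ be the same vector after the $k$th batch of the block. For $\omega\in\Omega_k$ and $j\in J_\omega$, put
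$$\phi_k(x)=\mathbb P\{X_k=x\},\qquad\psi_\omega(x,x')=\mathbb P\{X_{k-1}=x,\ X_k=x'\mid\omega\},$$
$$v_{jm}(x,x')=\mathbb P\{X_{k-1}=x,\ X_k=x',\ j\text{ is booked in }m\mid\omega\}.$$

The policy is nonanticipative and the batches are independent. Hence, $X_{k-1}$ is independent of the $k$th batch, which gives (1). Equation (2) is the law of total probability. A job is booked at most once, and a transition from $x$ to $x'$ books exactly $x_m-x'_m$ jobs in bin $m$. This gives (3) and (6).

The variables $q_{jm}$ defined by (4) are the internal booking probabilities of the policy. The variable $y_m$ is the expected number of jobs of earlier blocks that are booked in $m$, which is at least the left side of (7). $\square$

**Lemma 6** *Property (P.2) holds.*

**Proof** If $\psi_\omega(x,x')>0$, then by (3) the matrix $v_{jm}(x,x')/\psi_\omega(x,x')$ has row sums at most 1 and column sums at most $x_m-x'_m$. These bipartite matching constraints define a polytope with integer vertices. The matrix can thus be written, in polynomial time, as a convex combination of integer assignments. This yields the random assignment in Step 2.

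By induction with (1) and (2), the state before the $k$th batch of a block has distribution $\phi_{k-1}$ and is independent of that batch. Given $\omega$, the transition from $x$ to $x'$ therefore has probability $\psi_\omega(x,x')$. By (4), an arriving job $j$ is booked in Step 2 in bin $m$ with probability $q_{jm}$, and it is left over with probability $\rho_j$. Its label is independent of Step 2, so it is sent to the pool with label $m$ with probability $q_{jm}$.

The bookings of Step 2 in a bin are bounded by the total decrease in its state, and hence by its protection level. Step 4 uses only pool slots, each at most once, and never books job $j$ before $a_j$. The policy is therefore feasible. $\square$

## B TECHNICAL APPENDIX: CONGESTION IN THE POOL

For an interval $U$ of consecutive blocks, let $R(U)$ be the number of released slots in $U$. Let $L(U)$ be the number of jobs, over the whole horizon, that are sent to the pool with labels in $U$. Both are determined by Steps 1-3. If $U$ has $u$ blocks, then (P.2) and (7) give
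$$\mathbb E\{L(U)\}\le\mathbb E\{R(U)\}\le u\kappa. \tag{12}$$

**Lemma 7** *Suppose that at some moment all pool slots in the $n\ge1$ blocks following block $I$ are taken. Then some interval $U$ that contains $I$ and has $u\ge n$ blocks satisfies*
$$L(U)-R(U)\ge(\delta u-3)\kappa. \tag{13}$$

**Proof** Call a pool slot free if it has not been taken by this moment, whether or not its day has passed. Let $\sigma$ be the last free pool slot before the $n$ blocks, with $\sigma=0$ if there is none. Let $\sigma'$ be the first free pool slot after them. Both were free at all earlier times, and all pool slots strictly between them are taken.

Consider a job $j$ that took a pool slot $\tau$ with $\sigma<\tau<\sigma'$, and let $e\ge a_j$ be the last slot of its label. If $e\ge\sigma'$, then $\sigma'$ was a free slot between $a_j$ and $e$ that is later than $\tau$, contrary to Step 4. If $e\le\sigma$, then the job moved past $e$ and past the free slot $\sigma$, again contrary to Step 4. Thus, $\sigma<e<\sigma'$.

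Let $U$ extend from the block of $\sigma$, or from the first block if $\sigma=0$, to the block of $\sigma'$. It contains $I$ and has $u\ge n$ blocks. Every pool slot in its $u-2$ interior blocks is held by a job counted in $L(U)$. The two end blocks have at most $2\kappa$ released slots. Hence,
$$L(U)\ge R(U)-2\kappa+(u-2)\delta\kappa,$$
which implies (13). $\square$

We use the following consequence of Bernstein's inequality. Let $Y$ be a sum of independent random variables with values in $[0,b]$, let $\mathbb E\{Y\}\le\mu$ and let $0<\Delta\le\mu$. Then
$$\max\big\{\mathbb P\{Y-\mathbb E\{Y\}\ge\Delta\},\ \mathbb P\{Y-\mathbb E\{Y\}\le-\Delta\}\big\}\le\exp\Big(-\frac{\Delta^2}{3b\mu}\Big). \tag{14}$$

**Lemma 8** *Property (P.3) holds.*

**Proof** Let $I$ be the block of job $j$. Let $E$ be the event that $j$ arrives and receives label $m$, and let $E'\subseteq E$ be the event that it is also sent to the pool. Fix an interval $U$ of $u\ge n$ blocks, so that $\delta u\ge D^3$, and put $\Delta=\delta u\kappa/4$. We bound the probability of (13) given $E'$.

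**Case 1** Assume condition (a). Write $L(U)=A-Z$, where $A$ counts the arriving jobs with labels in $U$ and $Z$ counts those among them that are booked in Step 2. The variable $A$ is a sum of independent terms, one per batch. Each of $Z$ and $R(U)$ is a sum of independent terms, one per block. All terms lie in $[0,\kappa]$, because a batch has at most $\beta\le\kappa$ jobs and a block has at most $\kappa$ regular slots.

A labeled job is left over with probability at least $\delta$, so $\mathbb E\{Z\}\le\mathbb E\{A\}\le\mathbb E\{L(U)\}/\delta$. By (12), all three sums have means at most $u\kappa/\delta$.

Delete from $A$ the term of the batch of $j$, and from $Z$ and $R(U)$ the terms of block $I$. Subtract the means from the remaining sums and call the results $\tilde A$, $\tilde Z$ and $\tilde R$. They are independent of $E$. Each deletion changes a centered sum by at most $\kappa$. By (12), inequality (13) therefore implies
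$$\tilde A-\tilde Z-\tilde R\ge(\delta u-6)\kappa\ge3\Delta .$$
One of $\tilde A$, $-\tilde Z$ and $-\tilde R$ is then at least $\Delta$. By (14) with $b=\kappa$ and $\mu=u\kappa/\delta$, the probability of (13) given $E$ is at most $3\exp(-\delta^3u/48)$. Since $\mathbb P\{E'\mid E\}=\rho_j\ge\delta$, its probability given $E'$ is at most $3D\exp(-\delta^3u/48)$.

**Case 2** Assume condition (b). Each of $L(U)$ and $R(U)$ is a sum of independent terms in $[0,\kappa/\delta]$, one per block, with mean at most $u\kappa$. Delete the terms of block $I$ and center the sums to obtain $\tilde L$ and $\tilde R$. These are independent of $E'$. By (12), inequality (13) implies
$$\tilde L-\tilde R\ge(\delta u-3-2D)\kappa\ge2\Delta .$$
By (14) with $b=\kappa/\delta$ and $\mu=u\kappa$, the probability of (13) given $E'$ is at most $2\exp(-\delta^3u/48)$.

At most $u$ intervals of $u$ blocks contain $I$. By Lemma 7, the probability in (P.3) is in both cases at most
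$$3D\sum_{u\ge n}u\exp(-\delta^3u/48).$$
For $0<\alpha\le1$, we have $\sum_{u\ge n}ue^{-\alpha u}\le(2n/\alpha+4/\alpha^2)e^{-\alpha n}$. Taking $\alpha=\delta^3/48$ and writing $\xi=\delta^3n\ge D$, the displayed bound is at most $28000\,\xi^8e^{-\xi/48}$. This is at most $e^{-\xi/100}$ for $\xi\ge10^4$. $\square$

## C TECHNICAL APPENDIX: CORRECTNESS OF THE REDUCTION

**Lemma 9** *If $\Phi$ is true, then some deterministic policy misses no job on any light path.*

**Proof** We describe the policy on light paths. Once the total rank exceeds 3, it rejects every job.

*Setting jobs.* Choose the existential variables by a winning strategy for $\Phi$. Book each setting job on day 2 of its zone if its literal is true, and on day 3 if it is false.

*Loose and tight jobs.* Send the jobs of universal variables to their clauses. As long as no rare job has arrived, including on the current day, treat the two jobs of a zone as follows. If its literal is true, send the loose job to its clause and book the tight job on day 3. If its literal is false, book the loose job on day 2 and send the tight job to its clause. From the day on which the first rare job arrives, book all loose and tight jobs on distinct reserve days. There are enough reserve days, and they precede the deadlines of these jobs.

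Within a clause, the first loose job takes the last day, and every other job takes the earliest free day. A clause with $k$ literals receives at most one job per literal, and that job is loose if the literal is true. Since some literal is true, the clause receives either a loose job or at most $k-1$ jobs. In both cases, at most $k-1$ jobs need its first $k-1$ days, so none is missed.

*Rare jobs.* A rank 3 job is the only rare job on its light path, and its day is free.

The first rank 1 job to arrive takes day 1 of whichever of its two zones has a false literal. Any later rank 1 job takes day 1 of its later zone. That day is free, since it lies beyond the deadlines of all earlier rare jobs.

A light path has at most one rank 2 job. If it arrives on day 2 of a zone, it takes whichever of days 2 and 3 is not held by the setting job. If it arrives on day 1, it takes day 1 when that day is free. Otherwise, day 1 is held by a rank 1 job, which must be the only one on the path. The literal of the zone is then false, so day 2 is free and the job takes it. In each case, the loose and tight jobs of this zone go to the reserve days and cause no conflict. $\square$

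**Lemma 10** *If some deterministic policy misses no job on any light path, then $\Phi$ is true.*

**Proof** Fix the values of the universal variables, and call the path without rare jobs *quiet*. Adding a rare job to a path does not change the decisions made before its arrival day.

On the quiet path, day 1 of every zone and all reserve days stay empty. Indeed, no ordinary job arrives on these days, and an earlier booking there would cause the rank 3 job of that day to be missed. Similarly, the jobs arriving before day 2 of a zone occupy at most one of its days 2 and 3, because of the rank 2 job that may arrive on day 2.

Thus, each zone holds at most one job that arrived before the zone began. The setting job of the first zone must lie in that zone. By induction over the zones, each setting job lies on day 2 or 3 of its own zone, and no other earlier job is booked in that zone. Call an occurrence *selected* if its setting job is on day 2.

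Two adjacent occurrences of a variable cannot both be selected. Suppose that they are, and add their rank 1 job to the quiet path. It must take day 1 of one of the two zones, or day 3 of the earlier zone. In the first case, days 1 and 2 of a zone are both taken. In the second case, days 2 and 3 are both taken. Adding the rank 2 job for those two days, which arrives later, gives a light path with a missed job.

Hence, the selected occurrences of an existential variable all have the same sign. Give the variable a value that makes them true, or the value true if none is selected. This value is determined by the decisions on the day of the variable. It depends only on the preceding universal variables, so we have defined a strategy for $\Phi$.

It remains to show that this strategy satisfies every clause. Consider the quiet path again. The jobs of universal variables lie on clause days. A zone has room for only one of its loose and tight jobs, and neither job can use a later zone or a reserve day. At least one of them therefore lies on a clause day. If the literal of the zone is false, then it is not selected and day 3 holds the setting job, so the tight job lies on a clause day.

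Consequently, we can choose for each occurrence one job on a clause day, and we can choose a tight job whenever the literal is false. Suppose that all literals of some clause are false. The jobs chosen for this clause and the preceding clauses are then all due before its last day. They outnumber the clause days before that day by one, so one of them is missed. This contradiction shows that the strategy satisfies every clause for all values of the universal variables. $\square$
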